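# The price of a pattern: sharp bounds for steady and moving multiplicative controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bistable equation $\partial_t m-\Delta m=\xi f(m)$ in a bounded domain of $\mathbb R^d$, with boundary controls, the state constraint $|m|\le 1$, and a multiplicative control $0\le \xi\le M$. Let $v$ be a smooth target with $\|v\|_\infty<1$ and $v\Delta v>0$ somewhere. We prove that, as $M\to\infty$, the $L^2$ distance from $v$ to the set of steady-states has exact order $M^{-d/(d+4)}$ for $d\le3$, $M^{-1/2}(\log M)^{1/4}$ for $d=4$, and $M^{-1/2}$ for $d\ge5$.

We also find the smallest error, in quadratic mean over time, with which a trajectory can hold $v$. It is given by the same formula with $d$ replaced by $d+1$, and this order is attained by time-periodic controls. Thus steady-states are optimal up to a constant if and only if $d\ge 5$.

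## 1. Introduction

### 1.1. Problem formulation and main results

Modulating the reaction rate of a bistable medium greatly enlarges its supply of stationary patterns. Ruiz-Balet and Zuazua [13, Theorem 3] proved that every $v\in L^\infty((0,1);[-1,1])$ is an $L^2$ limit of solutions of
$$-m''=\xi(x)f(m),\qquad m(0)=m(1)=0,$$
with bounded nonnegative coefficients $\xi$. Their theorem does not say how large $\xi$ must be to achieve a given accuracy. We answer this question for smooth targets, in every dimension, and we determine how much is gained by letting $\xi$ depend on time.

Let $\Omega\subset\mathbb R^d$ be a smooth bounded domain, with $\Omega=(0,1)$ if $d=1$. We consider
$$
\begin{cases}
\partial_t m-\Delta m=\xi(x,t)f(m)& \text{in }\Omega\times(0,\infty),\\
m=a(x,t)&\text{on }\partial\Omega\times(0,\infty),
\end{cases}\tag{1.1}
$$
under the constraints
$$0\le \xi\le M,\qquad |a|\le 1,\qquad |m|\le1. \tag{1.2}$$
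The nonlinearity $f\in C^1([-1,1])$ satisfies
$$f(-1)=f(0)=f(1)=0,\qquad f'(0)>0,\qquad sf(s)>0\ \text{ for }0<|s|<1. \tag{1.3}$$
The balance condition $\int_{-1}^1f=0$ of [13] is not needed.

Since the boundary control $a$ is free, we call an *$M$-admissible trajectory* any distributional solution of the first equation in (1.1) with $|m|\le 1$ and $\xi$ measurable, $0\le\xi\le M$. Such solutions are continuous in the interior, and those we construct are continuous up to $\partial\Omega$ for $t>0$. We denote by $\mathcal S_M$ the set of time-independent ones.

Throughout the paper, a *target* is a function $v\in C^\infty(\overline\Omega)$ with $\|v\|_\infty<1$. It may change sign in any way. We compare the two errors
$$E^{\rm s}_M(v)=\inf_{m\in\mathcal S_M}\|m-v\|_{L^2(\Omega)},\qquad E^{\rm d}_M(v)=\inf_{m}\ \liminf_{T\to\infty}J_T(m)^{1/2},$$
where the second infimum runs over all $M$-admissible trajectories and
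$$J_T(m)=\frac1T\int_0^T\|m(t)-v\|^2_{L^2(\Omega)}\,dt .$$

Every steady-state satisfies $m\Delta m\le0$. The targets of interest are those that violate this inequality:
$$v(x_0)\,\Delta v(x_0)>0\quad\text{for some }x_0\in\Omega. \tag{H}$$
For example, (H) holds if $v$ has a positive nondegenerate local minimum. Under (H), Theorems 1 and 2 give matching upper and lower bounds, of the following orders as $M\to\infty$.

| $d$ | $1$ | $2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|---|
| $E^{\rm s}_M(v)$ | $M^{-1/5}$ | $M^{-1/3}$ | $M^{-3/7}$ | $M^{-1/2}(\log M)^{1/4}$ | $M^{-1/2}$ |
| $E^{\rm d}_M(v)$ | $M^{-1/3}$ | $M^{-3/7}$ | $M^{-1/2}(\log M)^{1/4}$ | $M^{-1/2}$ | $M^{-1/2}$ |

Time dependence is therefore worth exactly one space dimension. Theorem 3 shows that, for targets without zeros, the better rate is available from every initial datum.

These results concern the multiplicative model of [13]. We make no claim about the divergence-form model studied in that paper.

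### 1.2. Applications and earlier work

In the population and spin models discussed in [13], $\xi$ speeds up or slows down the local reaction, so $M$ is the fastest rate the controller can impose. Constrained control of such models usually follows paths of steady-states, by the staircase method [10, 11, 12], and ends at a steady-state. The table shows that, for $d\le4$, this is not the most accurate way to maintain a pattern satisfying (H).

The closest result is the one-dimensional density theorem quoted above. Its proof joins almost constant pieces by short excursions around the origin of the phase plane, and we borrow the idea of these excursions. Khapalov [7] and Cannarsa, Floridia and Khapalov [2] proved approximate controllability by multiplicative controls in one dimension, for nonnegative states and for states with finitely many sign changes. There the target is approached at one instant, and no bound on the control is prescribed. To our knowledge, neither a rate nor a lower bound was known for $E^{\rm s}_M$ or $E^{\rm d}_M$, even for $d=1$.

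Three other ideas come from the literature. A lattice of small sinks acts as a distributed sink, as in the work of Cioranescu and Murat [4]. A moving concentrated control can imitate a distributed one [3, 6]. Finally, the multiscale cut-off in our lower bound is the usual one in capacity estimates [1].

Theorem 3 also bears on the turnpike property, which asserts that long-time optimal trajectories stay near a steady-state. It has been proved for semilinear heat equations with additive controls under suitable assumptions [9, 14], and for a bilinear problem whose cost is not of tracking type [8]. That periodic operation can beat steady operation is classical in finite dimension [5]. Here we obtain the exact order of the gain.

### 1.3. Structure

1. Section 2 explains the mechanism and states the theorems.
2. Section 3 contains the proofs.
3. Section 4 lists some open problems.

## 2. Core phenomena and main results

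For an integer $D\ge1$, set
$$
\varepsilon_D(M)=\begin{cases}M^{-D/(D+4)}&D\le3,\\ M^{-1/2}(\log M)^{1/4}&D=4,\\ M^{-1/2}&D\ge5.\end{cases}
$$
In the statements below, the positive constants $c,C,M_0$ depend only on $\Omega$, $f$ and $v$.

### 2.1. Steady controls

The following informal count explains the exponents. A positive steady-state is superharmonic. To follow a positive subharmonic target, it must therefore become negative on small sets, which we call *spikes*. The bound on $\xi$ forces a spike to have width at least of order $r=M^{-1/2}$.

If the spikes are at distance $h$ from each other, they contribute $(r/h)^d$ to the squared error, while the wrong curvature between them contributes $h^4$. Balancing the two terms gives $\varepsilon_d$ for $d\le3$. For $d\ge4$ the singular part of the field around each spike becomes important, and the rate saturates.

**Theorem 1 (Steady-states).** *Let $v$ be a target and $M\ge M_0$.*

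1. *$E^{\rm s}_M(v)\le C\varepsilon_d(M)$. If $d=1$, this bound is achieved with $m(0)=m(1)=0$.*
2. *If (H) holds, then $E^{\rm s}_M(v)\ge c\,\varepsilon_d(M)$.*

In particular, in the setting of [13, Theorem 3], approximating a smooth target satisfying (H) to accuracy $\epsilon$ costs $\|\xi\|_\infty\asymp\epsilon^{-5}$.

**Remark 1.** The lower bound needs a hypothesis such as (H). If $v$ has no zero in $\overline\Omega$ and $v\Delta v\le0$ everywhere, then $v\in\mathcal S_M$ for large $M$.

### 2.2. Time-dependent controls

By the maximum principle, a spike cannot appear inside a positive region. It has to travel there, at a speed of order at most $1/r$. A spike that crosses a parabolic cylinder of size $h$ at this speed occupies a fraction $(r/h)^{d+1}$ of it. This accounts for the additional dimension.

**Theorem 2 (Holding a pattern).** *Let $v$ be a target and $M\ge M_0$.*

1. *There is a time-periodic $M$-admissible trajectory such that, for all $t_0\ge0$,*
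$$\int_{t_0}^{t_0+1}\|m(t)-v\|_{L^2(\Omega)}^2\,dt\le C\varepsilon_{d+1}(M)^2 .$$
2. *If (H) holds, every $M$-admissible trajectory satisfies, for all $t_0\ge0$,*
$$\int_{t_0}^{t_0+1}\|m(t)-v\|_{L^2(\Omega)}^2\,dt\ge c\,\varepsilon_{d+1}(M)^2 .$$

*Hence $E^{\rm d}_M(v)\asymp\varepsilon_{d+1}(M)$ under (H).*

**Remark 2.** The upper bounds in Theorems 1 and 2 can be achieved with $\inf\xi>0$; see Section 3.7. Setting $\mu=1/\xi$, Theorem 1 then also applies to the steady-states of $\partial_tm-\mu(x)\Delta m=f(m)$ with bounded $\mu\ge1/M$, the other model variant of [13].

### 2.3. Dynamic control

**Theorem 3 (Arbitrary initial data).** *Let $v$ be a target without zeros in $\overline\Omega$, let $M\ge M_0$, and let $m_0\in L^\infty(\Omega;[-1,1])$.*

1. *There is an $M$-admissible trajectory starting from $m_0$ with $\limsup_{T\to\infty}J_T(m)\le C\varepsilon_{d+1}(M)^2$.*
2. *Assume also (H) and $d\le4$. For each $T$, let $m^T$ be an $M$-admissible trajectory starting from $m_0$ whose cost $J_T$ is at most twice the infimum over such trajectories. Then*
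$$\liminf_{T\to\infty}\frac1T\int_0^T\operatorname{dist}_{L^2}\big(m^T(t),\mathcal S_M\big)^2dt\ \ge\ c\,\varepsilon_d(M)^2 .$$

In the second case, nearly optimal trajectories are on average much closer to the target than to any steady-state. In particular, there is no steady turnpike.

## 3. Proofs

We write $L=\partial_t-\Delta$ and use a small length $r$, with $\varepsilon_D=\varepsilon_D(r^{-2})$. We take $D=d$ for steady-states and $D=d+1$ for general trajectories. Constants do not depend on $r$.

### 3.1. Proof of the lower bounds in Theorems 1 and 2

Let $r=M^{-1/2}$. Replacing $(m,v,f(s))$ by $(-m,-v,-f(-s))$ if necessary, we may assume that
$$v\ge2\beta,\qquad \Delta v\ge\beta\qquad\text{on }\overline{B_{3\ell}(x_0)}\subset\Omega,$$
for some $\beta>0$ and $0<\ell\le1/8$. Let $Q_\rho(X)$ denote the open balls of the parabolic distance $\max\{|x-x'|,|t-t'|^{1/2}\}$. Put
$$X_0=(x_0,t_0+\tfrac12),\qquad I=\int_{Q_{3\ell}(X_0)}|m-v|^2,\qquad Z=\{m\le0\}\cap\overline{Q_\ell(X_0)} .$$
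It suffices to prove that $I\ge c\,\varepsilon_D^2$ for small $r$.

**(1) Width of a spike.** We have $|m|\le1$ and $|Lm|\le\|f\|_\infty r^{-2}$. The interior Hölder estimate for the heat equation, rescaled by $r$, gives a constant $\gamma\in(0,1/4)$ such that
$$X\in Q_{2\ell}(X_0),\quad m(X)\le0\quad\Longrightarrow\quad v-m\ge\beta\ \text{ on }Q_{\gamma r}(X). \tag{3.1}$$

**(2) Cost of a spike at larger scales.** We claim that, for $X=(x,t)\in Z$ and $r\le\rho\le\ell$,
$$\int_{Q_\rho(X)}|m-v|^2\ge c\,(r/\rho)^D\rho^{d+2}. \tag{3.2}$$

For a steady-state, (3.1) gives $v-m\ge\beta$ on $B_{\gamma r}(x)\times(t-\rho^2,t+\rho^2)$. This proves (3.2) with $D=d$.

For a general trajectory and $0<s\le\ell$, the parabolic boundary of $B_s(x)\times(t-s^2,t]$ contains a point where $m\le0$. Otherwise $m$ would have a positive minimum on that boundary. Since $Lm\ge0$ as long as $m>0$, the maximum principle would give $m(X)>0$.

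Such a point is at distance exactly $s$ from $X$. Taking $s=jr/2$ for $1\le j\le\rho/r$, we get $\lfloor\rho/r\rfloor$ points at mutual distances at least $r/2$. Their balls $Q_{\gamma r}$ are disjoint and lie in $Q_\rho(X)$. By (3.1), the integral is at least $c\rho r^{d+1}$, which is (3.2) with $D=d+1$.

Let $Z_\rho$ be the open $\rho$-neighbourhood of $Z$. Choose a maximal $2\rho$-separated subset of $Z$. The balls of radius $\rho$ around its points are disjoint, and those of radius $5\rho$ cover $Z_{3\rho}$. Hence (3.2) yields
$$|Z_{3\rho}|\le CI(\rho/r)^D,\qquad r\le\rho\le\ell. \tag{3.3}$$

**(3) A test function.** Mollifying the indicator of $Z_{2\rho}$ at parabolic scale $\rho$ gives a smooth function $0\le\zeta_\rho\le1$, equal to $1$ on $Z_\rho$ and supported in $Z_{3\rho}$, with
$$\rho|\nabla\zeta_\rho|+\rho^2\big(|\partial_t\zeta_\rho|+|\Delta\zeta_\rho|\big)\le C .$$
Let $\rho_j=4^jr$ for $0\le j\le n$, where $h:=\rho_n\le\ell$ will be chosen below. Fix a nonzero function $\eta\in C_c^\infty(Q_\ell(X_0);[0,1])$ and set
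$$\Sigma=\sum_{j=0}^n\rho_j^{4-D},\qquad \alpha_j=\rho_j^{4-D}/\Sigma,\qquad \phi=\eta\Big(1-\sum_{j=0}^n\alpha_j\zeta_{\rho_j}\Big).$$

The function $\phi$ is nonnegative and vanishes wherever $m\le0$, so $\int\phi\,Lm\ge0$. With $L^*=-\partial_t-\Delta$, it follows that
$$\beta\int\phi\le\int\phi\,L(m-v)=\int(m-v)L^*\phi\le I^{1/2}\|L^*\phi\|_{L^2}.$$
The derivatives of the different $\zeta_{\rho_j}$ have disjoint supports. Therefore, by (3.3),
$$\|L^*\phi\|_{L^2}^2\le C+C\sum_j\alpha_j^2\rho_j^{-4}I(\rho_j/r)^D=C+\frac{CI}{r^D\Sigma},\qquad \int\phi\ge\int\eta-CI(h/r)^D .$$
Combining these inequalities gives $1\le C\big(I(h/r)^D+I^{1/2}+Ir^{-D/2}\Sigma^{-1/2}\big)$. Since $h\ge r$,
$$I\ge c\min\big\{(r/h)^D,\ r^{D/2}\Sigma^{1/2}\big\}.$$

**(4) Choice of $h$.**

- If $D\le3$, take $h\asymp r^{D/(D+4)}$. Then $\Sigma\asymp h^{4-D}$, and both terms are comparable to $h^4\asymp\varepsilon_D^2$.
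- If $D=4$, take $h\asymp r^{3/4}$. Then $\Sigma\asymp|\log r|$, and the minimum is comparable to $r^2|\log r|^{1/2}\asymp\varepsilon_4^2$.
- If $D\ge5$, take $h=r$. The minimum is $r^2=\varepsilon_D^2$. ∎

### 3.2. Preliminary results

For the upper bounds we build the state first and read off the control from the equation.

**Lemma 1.** *Suppose that $Lm=F$ and $|m|\le\theta<1$. Suppose also that $m\neq0$ and $0<F/m\le C_1r^{-2}$ wherever $F\ne0$. Then $m$ is $C_2r^{-2}$-admissible, with $C_2$ depending only on $C_1,\theta,f$.*

*Proof.* By (1.3), $f(s)/s\ge c_\theta>0$ for $0<|s|\le\theta$. Take $\xi=F/f(m)$ where $F\ne0$, and $\xi=0$ elsewhere. ∎

It is thus enough to verify these hypotheses for all small $r$, with an error $O(\varepsilon_D)$. One then takes $r=(C_2/M)^{1/2}$.

**The inverse of $L$.** Let $U$ be an open cube containing $\overline\Omega$. Extend $v$ to a function in $C_c^\infty(U)$, still with $\|v\|_\infty<1$. The Dirichlet heat semigroup of $U$ satisfies the standard bounds
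$$\|e^{s\Delta}\|+s^{1/2}\|e^{s\Delta}\operatorname{div}\|+s\|\Delta e^{s\Delta}\|\le Ce^{-cs}s^{-\frac d2(\frac1{p_1}-\frac1{p_2})} \tag{3.4}$$
for the operator norms from $L^{p_1}$ to $L^{p_2}$, where $1\le p_1\le p_2\le\infty$. For $F$ defined on $U\times\mathbb R$, put
$$KF(t)=\int_0^\infty e^{s\Delta}F(t-s)\,ds,\qquad \|F\|_p=\sup_{t}\|F\|_{L^p(U\times(t,t+1))}.$$
Then $LKF=F$, and $K$ preserves time-independence and time-periodicity. By (3.4) and Young's inequality in time,
$$
\begin{aligned}
\|KF\|_{p_2}&\le C\|F\|_{p_1}&&\text{if }0\le \tfrac1{p_1}-\tfrac1{p_2}<\tfrac2{d+2},\\
\|K\operatorname{div}F\|_{p_2}&\le C\|F\|_{p_1}&&\text{if }0\le \tfrac1{p_1}-\tfrac1{p_2}<\tfrac1{d+2}.
\end{aligned}\tag{3.5}
$$
For a smooth amplitude $g(x)$ and a profile $P(x,t)$, define
$$z[g,P]=K\big(2\operatorname{div}(P\nabla g)-P\Delta g\big).$$
The product rule gives
$$L\big(gP+z[g,P]\big)=g\,LP. \tag{3.6}$$

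**Moving lattices.** Let $\kappa=0$ in the steady case and $\kappa=1$ in the time-dependent case, so that $D=d+\kappa$. Set
$$y=\frac{x}{r}-\frac{\kappa t}{r^2}e_1,\qquad \mathcal L=-\Delta_y-\kappa\,\partial_{y_1}.$$
Then $L[P(y)]=r^{-2}(\mathcal LP)(y)$.

For $R\ge6$, our profiles live on the torus
$$\mathbb T=\mathbb R^d/\big(R^{1+\kappa}\mathbb Z\times(R\mathbb Z)^{d-1}\big),$$
which has volume $R^D$. Compactly supported profiles are extended periodically, and $\langle\cdot\rangle$ denotes the average over $\mathbb T$. If $\kappa=1$, the function $P(y)$ has period $(rR)^2$ in time. In both cases,
$$\|P(y)\|_p^p\le C\langle|P|^p\rangle\qquad\text{if } rR\le1 .$$
To see this for $\kappa=1$, average first in $t$ and then in $x_2,\dots,x_d$.

**Lemma 2 (Lattice potential).** *Let $D\ge2$, and let $\nu\in C_c^\infty(B_1)$ have integral one. There is a smooth solution of $\mathcal LH=\nu-R^{-D}$ on $\mathbb T$ such that, uniformly in $R$:*

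- *$\|H\|_\infty\le C$ if $D\ge3$, and $\|H\|_\infty\le C\log R$ if $D=2$;*
- *$\|\nabla H\|_\infty\le C$, and $\langle|H|^p\rangle\le C_p$ for $2\le p<\infty$;*
- *$\langle H^2\rangle$ is at most $CR^{4-2D}$ if $D\le3$, $CR^{-4}\log R$ if $D=4$, and $CR^{-D}$ if $D\ge5$.*

*Proof.* Summing over the dual lattice, put
$$H=R^{-D}\sum_{k\ne0}\frac{\hat\nu(k)}{\sigma_k}e^{ik\cdot y},\qquad\sigma_k=|k|^2-i\kappa k_1.$$
Every $k\ne0$ has $|\sigma_k|\ge R^{-2}$. If $|\sigma_k|\le s^2$, then $|k_1|\le s^{1+\kappa}$ and $|k|\le s$. For $s\ge1/R$ there are at most $C(Rs)^D$ such frequencies.

Group the frequencies according to $|\sigma_k|\asymp s^2$, with $s=2^j/R$ and $j\ge0$. Since $\hat\nu$ decays rapidly, for every $n$ we obtain
$$\|H\|_\infty\le C\sum_s\frac{s^{D-2}}{(1+s)^{n}},\quad \|\nabla H\|_\infty\le C\sum_s\frac{s^{D-1}}{(1+s)^{n}},\quad \langle H^2\rangle\le CR^{-D}\sum_s\frac{s^{D-4}}{(1+s)^{n}} .$$
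This gives all the claims except the $L^p$ bound for $D=2$. That bound follows from the Hausdorff–Young inequality, because $\sum_s(Rs)^{2-2p'}\le C_p$. ∎

We choose $R$, and an amplitude $q$, by
$$R^{-D}=A\varepsilon_D^2,\qquad q=r^2R^D, \tag{3.7}$$
where $A\ge1$ is a large constant. As $r\to0$, we have $R\to\infty$ and $rR\to0$. Moreover,
$$q\asymp r^{2/3}\ \ (D=2),\qquad q\asymp R^{-1/2}\ \ (D=3),\qquad q\asymp|\log r|^{-1/2}\ \ (D=4),\qquad q=1/A\ \ (D\ge5).$$
Lemma 2 then gives
$$q\|H\|_2\le C\varepsilon_D . \tag{3.8}$$
It also shows that $q$ and $q\|H\|_\infty$ can be made as small as we wish by taking $A$ large and then $r$ small.

**Lemma 3 (Spike profile).** *For every $N\ge3$ there are nonnegative functions $S,\omega,\nu\in C_c^\infty(B_1)$, with $\nu\not\equiv0$, such that*
$$\mathcal LS=\omega-\nu,\qquad S\le N+1,\qquad S\ge N\text{ on }\operatorname{supp}\omega,\qquad S\le1\text{ on }\operatorname{supp}\nu .$$
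*If $d\ge2$, then $\nu$ is independent of $N$ and has integral one.*

*Proof.* Let $\Gamma$ solve $\mathcal L\Gamma=\delta_0$ in $B_1$ and vanish on $\partial B_1$. It is positive, and smooth away from $0$. If $d\ge2$, it tends to $+\infty$ at $0$. If $d=1$, multiply it by a constant so that $\Gamma(0)>N+2$.

Fix a smooth convex function $\Theta_*$ that vanishes near $0$ and equals $s-1$ for $s\ge2$. Let $\Theta$ be a smooth nondecreasing function that equals $\Theta_*$ on $[0,N+1]$, is concave on $[N+1,\infty)$, and is constant on $[N+2,\infty)$.

Then $S=\Theta(\Gamma)$ satisfies $\mathcal LS=-\Theta''(\Gamma)|\nabla\Gamma|^2$. Let $\omega$ and $\nu$ be the positive and negative parts of this function. For $d\ge2$ we have $\mathcal L\,\Theta_*(\Gamma)=\delta_0-\nu$. Since $\Theta_*(\Gamma)$ has compact support, $\int\nu=1$. ∎

### 3.3. Proof of the upper bounds in Theorems 1 and 2 for $d\ge2$

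We treat $\kappa=0$ and $\kappa=1$ together. The functions constructed are time-independent in the first case and time-periodic in the second. The constants $N$ and $A$ will be fixed in this order, and then $r$ will be taken small.

For a profile $P$, write $P_+=P(y)$ and $P_-=P(y-3e_1)$. The functions $S_+$ and $S_-$ are supported on two disjoint families of balls of radius $r$, which move when $\kappa=1$.

**(1) Concentrating the source.** Let $g_-=1+\|\Delta v\|_\infty$ and $g_+=g_--\Delta v$. Then $g_\pm\ge1$ and $Lv=g_+-g_-$. With $\nu$ from Lemma 3 and $H$ from Lemma 2, set
$$u=v+\sum_\pm\pm\, q\big(g_\pm H_\pm+z[g_\pm,H_\pm]\big).$$
By (3.5)–(3.8),
$$Lu=r^{-2}q\,(g_+\nu_+-g_-\nu_-),\qquad\|u-v\|_2\le C\varepsilon_D,\qquad\|u-v\|_\infty\le Cq\|H\|_\infty .$$

We define a background value $b$ on the balls. If $D\ge3$, let $b=v$. If $D=2$, so that $d=2$ and $\kappa=0$, let $b$ be constant on each ball, equal to one of the values of $u$ there.

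There is a constant $C_0$, independent of $N$ and $A$, such that for small $r$
$$g_\pm\le C_0,\qquad |u-b|\le(C_0-1)q\quad\text{on the balls}. \tag{3.9}$$
For $D\ge3$ this follows from $\|H\|_\infty\le C$. For $D=2$, the oscillation of $u$ on a ball is at most
$$Cr+Cq\big(\|\nabla_y H\|_\infty+r\|H\|_\infty+\|H\|_5\big)\le Cq ,$$
where (3.5) bounds the terms $z[g_\pm,H_\pm]$.

**(2) Adding spikes.** The sources of $u$ need not have the sign of $u$. We add spikes to correct this. Fix $N\ge7C_0+1$ and put $\delta=3C_0q$. Choose a smooth function $\psi$ with
$$(s-2\delta)^+\le\psi(s)\le(s-\delta)^+,\qquad|\psi'|\le1,\qquad|\psi''|\le C/\delta .$$
Define
$$\lambda_\pm=\frac{\psi(\mp b)}{N-1},\qquad\Lambda_\pm=qg_\pm+\lambda_\pm,\qquad z=\sum_\pm\pm\, z[\Lambda_\pm,S_\pm],$$
and
$$m=u+\Lambda_+S_+-\Lambda_-S_-+z .$$
By (3.6) and Lemma 3,
$$Lm=r^{-2}\sum_\pm\pm\,(\Lambda_\pm\omega_\pm-\lambda_\pm\nu_\pm). \tag{3.10}$$

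**(3) The remainder.** Let $p=D+5/2>d+2$ and $\vartheta=R^{-D/p}$. Note that $\|S_\pm\|_{p_1}\le CR^{-D/p_1}$ for $1\le p_1<\infty$.

Suppose first that $D\ge3$. Then $|\nabla\Lambda_\pm|\le C$ and $|\Delta\Lambda_\pm|\le C/q$. Define $p_*$ by $1/p_*=1/2+2/p$. From (3.5),
$$\|z\|_\infty\le C\sum_\pm\big(\|S_\pm\|_p+q^{-1}\|S_\pm\|_{p/2}\big)\le C\big(\vartheta+\vartheta^2/q\big),$$
$$\|z\|_2\le C\sum_\pm\big(\|S_\pm\|_2+q^{-1}\|S_\pm\|_{p_*}\big)\le CR^{-D/2}\big(1+\vartheta^2/q\big).$$
We have $\vartheta/q\to0$ as $r\to0$. This is clear for $D\ge4$. For $D=3$ it holds because $\vartheta=R^{-6/11}$ and $q\asymp R^{-1/2}$.

If $D=2$, then $\lambda_\pm$ is constant on each ball, so $z[\Lambda_\pm,S_\pm]=q\,z[g_\pm,S_\pm]$. Hence $\|z\|_\infty\le Cq\vartheta$ and $\|z\|_2\le CR^{-1}$.

In all cases $|z|\le q$ for small $r$, and
$$\|m-v\|_2\le C\varepsilon_D+CR^{-D/2}\le C\varepsilon_D .$$

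**(4) The signs.** Consider a ball of the family $-$; the other family is symmetric. By (3.9),
$$|m-(b-\Lambda_-S_-)|\le C_0q .$$

On $\operatorname{supp}\omega_-$ we have $S_-\ge N$. Also,
$$(N-1)\Lambda_-\ge(N-1)q+b-2\delta\ge b+C_0q .$$
Therefore $m\le-\Lambda_-$, while $Lm=-r^{-2}\Lambda_-\omega_-$.

On $\operatorname{supp}\nu_-$ we have $S_-\le1$ and $Lm=r^{-2}\lambda_-\nu_-$. Where $\lambda_->0$, we have $b-\delta\ge(N-1)\lambda_-$, so
$$m\ge b-2C_0q-\lambda_-\ge\lambda_-+q .$$
In view of (3.10), $0<Lm/m\le Cr^{-2}$ wherever $Lm\ne0$.

**(5) The state constraint.** Since $(N+1)/(N-1)\le2$,
$$0\le\Lambda_-S_-\le2b^++(N+1)C_0q .$$
Hence $|m|\le|b|+(N+2)C_0q$ on the balls of the family $-$, and likewise on the others. Away from the balls, $|m|\le|u|+q$. Thus
$$\|m\|_\infty\le\|v\|_\infty+Cq\,(1+\|H\|_\infty),$$
with $C$ independent of $A$. Taking $A$ large and then $r$ small gives $|m|\le(1+\|v\|_\infty)/2$. Lemma 1 concludes the proof. ∎

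### 3.4. Proof of the upper bound in Theorem 1 for $d=1$

Let $n=\lceil r^{-1/5}\rceil$, $h=1/n$ and $x_i=ih$ for $0\le i\le n$. Choose numbers $b_i$ with $|b_i|\ge h^2$ and $|b_i-v(x_i)|\le h^2$. Their piecewise affine interpolant $\Pi_0$ has bounded slopes and satisfies $\|\Pi_0-v\|_\infty\le Ch^2$. Since $r\asymp h^5$, we have $1/2\le\Pi_0/b_i\le3/2$ on $\{|x-x_i|\le r\}$.

Define a new continuous function $\Pi$ as follows.

- It equals $\Pi_0$ at distance at least $r$ from the nodes $x_i$.
- It takes the value $-b_i$ at each interior node, and the value $0$ at $x=0$ and $x=1$.
- It is affine on each of the remaining intervals of length $r$.

The new slopes near $x_i$ have modulus comparable to $|b_i|/r$, which tends to infinity uniformly in $i$. Consequently, at each corner $x^*$ of $\Pi$, the jump of $\Pi'$ has the sign opposite to $\Pi(x^*)$. Both one-sided slopes there are bounded by $C|\Pi(x^*)|/r$.

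Extend $\Pi$ affinely beyond the endpoints. Let $m$ be its convolution with an even nonnegative mollifier supported in $(-\gamma r,\gamma r)$, where $\gamma$ is a small constant. At distance at least $\gamma r$ from the corners, $m=\Pi$ is affine. In particular, $m(0)=m(1)=0$.

Within distance $\gamma r$ of a corner $x^*$, we have
$$m/\Pi(x^*)\ge1/2,\qquad 0\le-m''/\Pi(x^*)\le Cr^{-2}.$$
Since $|m|\le\|v\|_\infty+Ch^2$, Lemma 1 applies. Finally,
$$\|m-v\|_{L^2(0,1)}^2\le C(h^4+r/h)\le Cr^{4/5}=C\varepsilon_1^2 .\qquad∎$$

### 3.5. Proof of the upper bound in Theorem 2 for $d=1$

Here a spike must cross the zeros of $v$, and in one dimension it cannot be recreated once it has disappeared. We keep it alive by adding a small function made of sharp transitions, which we call *walls*.

Let $q=\varepsilon_2=r^{2/3}$ and $R=r^{-2/3}$, so that $q=r^2R^2$. We use $y$ and $\mathcal L$ as before, on the circle $\mathbb T$ of length $R^2$, but now with a small speed $\kappa\in(0,1)$. We will fix $\kappa$, then a large constant $A$, and then take $r$ small. Only constants written $C_\kappa$ depend on $\kappa$, and none depends on $A$ until the final error estimate.

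The time period is $q/\kappa$. The spatial period $rR^2=r^{-1/3}$ is much larger than $U$. We denote by $X(t)$ the point with $y=0$ in $\mathbb T$ that is nearest to $U$.

**(1) Profiles.** Fix a smooth odd function $W$, concave on $[0,\infty)$, with $W(y)=2y$ for $|y|\le1/4$ and $W(y)=1$ for $y\ge1$. Put $V(y)=W(y-1)W(y+1)$, and extend $V-1$ periodically. Then $VV''\le0$, and $|V|\ge1/2$ wherever $V''\ne0$.

Let $\nu=|V''|/\int_{\mathbb T}|V''|$, and let $B$ be the periodic primitive of $R^{-2}-\nu$ with $B(0)=0$. Thus $|B|\le1$. Define
$$G(y)=\kappa\int_0^\infty e^{-\kappa s}\big(1-V(y-s)\big)ds,\qquad H(y)=\int_0^\infty e^{-\kappa s}B(y-s)\,ds,\qquad P=V-1+G .$$
Then $G'+\kappa G=\kappa(1-V)$ and $H'+\kappa H=B$. Hence, for small $r$,
$$\mathcal LP=-V'',\qquad\mathcal LH=\nu-R^{-2},\qquad0\le G\le C\kappa,\qquad|H|\le1/\kappa .$$
Moreover, $|P|\le C$ and $\int_{\mathbb T}|P|\le C$.

Set
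$$u=v+vP+z[v,P]-q\big(v''H+z[v'',H]\big).$$
By (3.6),
$$Lu=F:=-r^{-2}\big(vV''+qv''\nu\big).$$
At each time, $\|P\|_{L^1(U)}\le Cr$. Thus (3.4) gives
$$|z[v,P]|\le Cr+C\int_0^\infty e^{-cs}\min\{s^{-1/2},r/s\}\,ds\le Cr|\log r|\le q .$$
Using (3.5) for $z[v'',H]$, we obtain
$$|u-v(V+G)|\le C_\kappa q. \tag{3.11}$$

**(2) Walls.** Consider the components of $\{v\ne0\}$ on which $\max|v|>q$. Since $v''$ is bounded, each has length at least $c\sqrt q$. Let $\sigma$ equal the sign of $v$ on each of them, and keep that value up to the left endpoint of the next one. Extend $\sigma$ as a constant beyond the first and last components. If there are no such components, let $\sigma=1$.

Then $\sigma v\ge|v|-2q$. The jumps $x_1<\dots<x_n$ of $\sigma$ are zeros of $v$ at mutual distances at least $c\sqrt q$, so $n\le Cq^{-1/2}$. Put
$$\mathcal J=\bigcup_i\,[x_i-5r,x_i+5r].$$
On $\mathcal J$ we have $|v|\le Cr\le q$.

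At time $t$, place walls at $x_1,\dots,x_n$ and at $X(t)\pm r$, with one exception. While $|X(t)-x_i|\le3r$, replace the three walls $x_i$, $X(t)\pm r$ by
$$Y-2r,\quad Y,\quad Y+2r,\qquad\text{where }Y=x_i+\tfrac23\big(X(t)-x_i\big).$$
The two descriptions agree when $|X(t)-x_i|=3r$. The walls therefore stay at least $2r$ apart and move continuously, with speed at most $\kappa/r$.

Let $\Phi(x,t)$ be the product of $W((x-w)/r)$ over all wall positions $w$. Choose its overall sign so that
$$\Phi=\sigma V(y)\quad\text{in }U\setminus\mathcal J .$$
Then $|\Phi|\le1$, $\Phi\,\partial_x^2\Phi\le0$ and $|\partial_x^2\Phi|\le Cr^{-2}$. Also, $|\Phi|\ge1/2$ wherever $\partial_x^2\Phi\ne0$.

Let $\Phi_0(x)$ be the same product over the fixed walls $x_i$ only. The difference $\Phi_1=\Phi-\Phi_0$ is supported in $\{|x-X(t)|\le8r\}$. Hence
$$\|\Phi_1(t)\|_{L^1(U)}\le Cr,\qquad\|\partial_t\Phi_1(t)\|_{L^1(U)}\le C\kappa/r .$$
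Split the integral defining $K\partial_t\Phi$ at $s_0=r^2/\kappa$, and integrate by parts for $s>s_0$:
$$K\partial_t\Phi=\int_0^{s_0}e^{s\Delta}\partial_t\Phi_1(t-s)\,ds+e^{s_0\Delta}\Phi_1(t-s_0)+\int_{s_0}^\infty\Delta e^{s\Delta}\Phi_1(t-s)\,ds .$$
By (3.4),
$$|K\partial_t\Phi|\le C\big(s_0^{1/2}\kappa/r+rs_0^{-1/2}\big)\le C\sqrt\kappa. \tag{3.12}$$

**(3) Removing the source near the fixed walls.** The function $\mathbf 1_{\mathcal J}F$ is bounded by $Cqr^{-2}$ and supported in $\{|x-X(t)|\le2r\}$. Its $L^1(U)$ norm is thus at most $Cq/r$. It vanishes outside $n$ time intervals per period. These have length $14r^2/\kappa$ and are separated by at least $cr\sqrt q$.

We apply (3.4), treating separately the most recent interval, the $n$ intervals before it, and all earlier periods:
$$|K(\mathbf 1_{\mathcal J}F)|\le C_\kappa\frac qr\Big(r+r^2\sum_{j=1}^n(jr\sqrt q)^{-1/2}+nr^2\sum_{k\ge1}\frac{e^{-ckq}}{\sqrt{kq}}\Big).$$
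The bracket is at most $C(r+r^{3/2}q^{-1/2}+r^2q^{-3/2})\le Cr$. Therefore
$$|K(\mathbf 1_{\mathcal J}F)|\le C_\kappa q. \tag{3.13}$$

**(4) Conclusion.** Define the time-periodic function
$$m=u-K(\mathbf 1_{\mathcal J}F)+Aq\,(\Phi-K\partial_t\Phi).$$
It satisfies
$$Lm=\mathbf 1_{U\setminus\mathcal J}F-Aq\,\partial_x^2\Phi .$$
Fix $\eta\in(0,1/8]$ with $(1+\eta)\|v\|_\infty<1$. By (3.11)–(3.13), choosing $\kappa$ small and then $A\ge9$ large gives
$$|m-vV-Aq\Phi|\le C\kappa|v|+C\sqrt\kappa\,Aq+C_\kappa q\le\eta\,(|v|+Aq). \tag{3.14}$$
In particular, $|m|$ stays below a constant smaller than $1$ for small $r$.

On $\mathcal J$, (3.14) gives $|m-Aq\Phi|\le Aq/4$, and $Lm=-Aq\,\partial_x^2\Phi$. Wherever $Lm\neq0$, the functions $m$ and $Lm$ therefore have the same sign, and $|m|\ge Aq/4$.

Outside $\mathcal J$, put $\Lambda=\sigma v+Aq\ge\frac12(|v|+Aq)$. Then
$$|m-\sigma\Lambda V|\le\Lambda/4,\qquad Lm=-r^{-2}\big(\sigma\Lambda V''+qv''\nu\big).$$
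For large $A$ we have $|qv''\nu|\le\frac12\Lambda|V''|$. Hence, wherever $Lm\ne0$, both $m$ and $Lm$ have the sign of $\sigma V$, with $|m|\ge\Lambda/4$ and $|Lm|\le C\Lambda r^{-2}$.

Lemma 1 now applies. With $\kappa$ and $A$ fixed, $|m-v|\le|P|+Cq$. Averaging in time gives
$$\|m-v\|_2^2\le C\langle P^2\rangle+Cq^2\le C(R^{-2}+q^2)\le C\varepsilon_2^2 .\qquad∎$$

### 3.6. Proof of Theorem 3

**(1) A periodic background.** By symmetry, we may assume that $4\beta\le v\le1-4\beta$ in $\Omega$ for some $\beta>0$. We use Section 3.2 with $\kappa=1$ and $D=d+1$. Take $S,\omega,\nu$ from Lemma 3 with $N+1\ge1/\beta$. Let $H$ be given by Lemma 2 for $\tilde\nu=\nu/\int\nu$, and set
$$\bar u=v-q\big(H\Delta v+z[\Delta v,H]\big).$$
Then $L\bar u=-r^{-2}q\tilde\nu\,\Delta v$ and $\|\bar u-v\|_2\le C\varepsilon_D$. For $A$ large and $r$ small, $|\bar u-v|\le\beta$.

**(2) Starting from $m_0$.** Let $\chi(t)$ be a smooth nondecreasing function that vanishes for $t\le t_1+1$ and equals $1$ for large $t$. Put $u=\chi\bar u+(1-\chi)/2+w$, where
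$$Lw=-\chi'(\bar u-\tfrac12)\ \text{ in }\Omega,\qquad w=0\ \text{ on }\partial\Omega,\qquad w(0)=m_0-\tfrac12 .$$
Then $Lu=\chi L\bar u$. For $t\le t_1$, the maximum principle gives $|u|\le1$.

If $t_1$ is large and $\|\chi'\|_\infty$ is small, then $|w|\le\beta$ for $t\ge t_1$. For those times, $2\beta\le u\le1-2\beta$. Moreover, $w\to0$ uniformly as $t\to\infty$.

**(3) Letting the spikes enter.** From the periodic array $S(y)/(N+1)$, delete every spike whose support meets $\overline\Omega$ at some time $t\le t_1$. Call the result $S^\sharp$. A spike crosses $\overline\Omega$ in time $O(r)$, so $S^\sharp=S(y)/(N+1)$ in $\Omega$ for $t\ge t_1+1$.

Let $m=u-S^\sharp$. For $t\le t_1$ it is admissible with $\xi=0$. For $t\ge t_1$ we have $|m|\le1-2\beta$. On the remaining spikes,
$$r^2Lm=\frac{\nu-\omega}{N+1}-\chi q\tilde\nu\,\Delta v ,$$
and $Lm=0$ elsewhere.

On $\operatorname{supp}\omega$ we have $m\le-\beta$ and $Lm\le0$. On $\operatorname{supp}\nu$ we have $m\ge\beta$, and $Lm\ge0$ because $q$ is small. Lemma 1 applies, and
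$$\limsup_{T\to\infty}J_T(m)\le C\big(\|\bar u-v\|_2^2+\|S\|_2^2\big)\le C\varepsilon_{d+1}^2 .$$
This proves the first assertion.

**(4) Distance from the steady-states.** At every time,
$$E^{\rm s}_M(v)\le\|m^T(t)-v\|_{L^2}+\operatorname{dist}_{L^2}(m^T(t),\mathcal S_M).$$
Take quadratic means in time. By Theorem 1 and the first assertion,
$$\liminf_{T\to\infty}\Big(\frac1T\int_0^T\operatorname{dist}_{L^2}(m^T(t),\mathcal S_M)^2dt\Big)^{1/2}\ge c\,\varepsilon_d(M)-C\varepsilon_{d+1}(M).$$
For $d\le4$, the ratio $\varepsilon_{d+1}(M)/\varepsilon_d(M)$ tends to zero. The second assertion follows. ∎

### 3.7. Proof of Remark 2

Fix $r$. Let $m$ be one of the states of Sections 3.3–3.5, taking $U=(0,1)$ in Section 3.4. In each case $|m|\le\theta<1$ in $U$, and $|m|$ is bounded away from zero on $\{Lm\ne0\}$.

For small $\eta>0$, the contraction principle in $L^\infty$ gives a solution of $z=\eta K(f(m+z))$ with $\|z\|_\infty\le C\eta$. It is time-independent or periodic together with $m$, and it vanishes on $\partial U$.

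Then $m+z$ solves the equation with $\xi=\eta+Lm/f(m+z)$, where the quotient is taken to be zero if $Lm=0$. For $\eta$ small enough, $\eta\le\xi\le2C_2r^{-2}$, and the error is still $O(\varepsilon_D)$. ∎

## 4. Open problems and perspectives

**1. Optimal constants.** Under (H), do the ratios $E^{\rm s}_M(v)/\varepsilon_d(M)$ and $E^{\rm d}_M(v)/\varepsilon_{d+1}(M)$ converge? Identifying the limits would require optimising both the shape of the spikes and their arrangement.

**2. Targets that change sign.** Theorems 1 and 2 cover these targets, but Theorem 3 does not. It remains to reach the trajectories of Sections 3.3 and 3.5 from arbitrary data, and to estimate the time this takes.

**3. The role of the boundary control.** Our moving spikes enter and leave through $\partial\Omega$. The lower bounds hold for any boundary values, but we do not know the sharp time-dependent rate when those values are fixed.

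**4. Diffusion in divergence form.** For the equation $\partial_tm-\operatorname{div}(\mu\nabla m)=f(m)$, a natural counterpart of $M$ is the contrast $\sup\mu/\inf\mu$. Does time dependence improve the corresponding rate?
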